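# Hedged Empirical Gittins: Safe M/G/1 Scheduling from Two or More Samples

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper concerns mean response time in an M/G/1 queue whose scheduler cannot see job sizes. What the scheduler can promise depends on what it knows about the job size $S$.

(a) Knowing nothing, it can use preemptive last-come-first-served (PLCFS) or processor sharing. At load $\rho$, both give exactly $\mathbb{E}[S]/(1-\rho)$ for every distribution [7].

(b) Knowing the distribution, it can use the Gittins policy, which is optimal [3, 13].

(c) Knowing $n$ samples, it can use the *empirical Gittins* policy of Ramakrishna, Harlev, and Scully, which approaches the optimum as $n$ grows [10, 11].

The simulations in [10, Figure 3.1] show the mean response time of (c), averaged over the samples, next to that of (a). One might expect (c) to be at least as good, since it has more information. In fact, for every $n$, it can be worse by an arbitrarily large factor (Proposition 2.1).

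Call a rule for turning samples into a policy *safe* if, on average over the samples, it is no worse than PLCFS for any distribution at any load. Ignoring the samples is safe. Our question is: *can a safe rule gain anything from its samples, and how many does it need?*

There is little room to do so. All policies tie when sizes are exponential, so a safe rule has no margin near exponential distributions. It must also withstand jobs that are too rare to be sampled but carry most of the load.

### 1.1 Our Work: Safe Rules

We prove three results.

- **Two samples suffice** (Theorem 2.3). An explicit two-sample rule strictly beats PLCFS for *every* non-exponential distribution at *every* load. It does not use the arrival rate. For each such distribution, the fraction of mean waiting time it saves is bounded away from zero over all loads.
- **One sample does not** (Theorem 2.5). For any safe one-sample rule and any distribution with a density, the fraction saved tends to zero in light traffic.
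- **Safety is compatible with optimality** (Theorem 3.7). Given the arrival rate, a rule we call *hedged empirical Gittins* strictly beats PLCFS for every $n\ge2$ and every non-exponential distribution. Its expected mean response time converges to that of Gittins, assuming only $\rho<1$. For light-tailed sizes, the gap is $\tilde O(n^{-1/2})$.

The third result rests on a general way of making a policy safe. It is not enough to test a candidate policy and fall back on PLCFS, because a bad candidate sometimes passes and nothing repays that loss. We instead build a *reverse* of the candidate, which gains exactly when the candidate loses, and run it when the test fails. For light-tailed sizes and candidates that beat PLCFS by a fixed margin, this costs only $\tilde O(1/n)$ (Theorem 3.5).

Our aim is to determine what is possible. The constants are not optimized, and the rules are not meant for use as they stand.

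### 1.2 Related Work: Learning against a Baseline

Empirical Gittins was analyzed for finite support in [10] and for general distributions in [11], in both cases through high-probability bounds. Gast, Gaujal, and Obrecht [2] prove convergence in expectation for a shifted variant, assuming a Lipschitz density bounded below on a bounded support. Moseley et al. [9] make Gittins robust to misspecification in a model without arrivals. These guarantees compare against the optimum and need an accurate estimate of the distribution. Safety must hold at every sample size, with no error term. To our knowledge, no earlier rule has been shown to be both safe and asymptotically optimal.

The closest question is that of te Rietmole and Uetz [12]. For nonpreemptive batch scheduling with one sample per job, they show that following the samples does at least as well as a random order on three classes of inputs, but not in general. Safe policy improvement in reinforcement learning [15] also compares against a baseline, but allows a failure probability.

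We borrow several ideas. Cover's guessing game [1] is a classic example of a small, distribution-free gain from minimal data. Nudge [4] improves a standard queueing policy by swapping adjacent jobs. The view of $n$-sample expectations as polynomials in the distribution goes back to Halmos [6]. Shifting an empirical distribution to obtain stochastic dominance comes from auction theory [5].

## 2. RESULTS FOR ONE AND TWO SAMPLES

Jobs arrive at rate $\lambda$ and have i.i.d. sizes $S>0$ with distribution $F$, where $\rho=\lambda\mathbb{E}[S]<1$. Preemption is free. Write
$$\bar F(x)=\mathbb{P}[S>x],\qquad G(x)=\mathbb{E}[(S-x)^+].$$
A job's *age* is the service it has received.

A *policy* is nonclairvoyant and non-idling, and it may randomize and share the server. It starts each busy period afresh, since otherwise it could collect unlimited samples of its own. This class includes all age-based priority policies, known as SOAP policies [14].

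We measure time from the start of a busy period. Let $N(t)$ be the number of that busy period's jobs present at time $t$. A busy period has $1/(1-\rho)$ jobs on average, so the mean response time of a policy $\pi$ is
$$T_\pi=(1-\rho)C_\pi,\qquad\text{where}\quad C_\pi=\mathbb{E}\int_0^\infty N(t)\,dt. \tag{2.1}$$
Its mean *waiting time* is $T_\pi-\mathbb{E}[S]$, and its *gain* is $\Gamma_\pi=T_{\mathrm{PLCFS}}-T_\pi$.

An *$n$-sample rule* uses $n$ i.i.d. samples from $F$, private randomness, and possibly $\lambda$ to choose a policy, which then runs forever. Its mean response time $T$ and gain $\Gamma$ are averaged over the samples and the randomness. The rule is *safe* if $\Gamma\ge0$ for all $F$ and $\lambda$ with $\rho<1$.

**Proposition 2.1.** *Consider empirical Gittins as in [10], which gives lowest priority to jobs that outlive every sample. For every $n$, the ratio $T/T_{\mathrm{PLCFS}}$ is unbounded over two-point distributions and loads.*

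*Proof.* Take $\lambda<1$. Let $S=2-\lambda$ with probability $1/(2n)$, and $S=1$ otherwise. Then $T_{\mathrm{PLCFS}}\le4/(1-\lambda)$.

With probability at least $1/2$, all samples equal $1$. In that case the jobs' first units of service form a high-priority M/D/1 queue. A long job finishing its first unit leaves on average at least $\lambda^2/(2(1-\lambda))$ unit jobs in that queue, and it must wait for the busy period they start. Hence $T\ge\lambda^2/(8n(1-\lambda)^2)$. Let $\lambda\to1$. □

The rest of this section has three steps:

- (Section 2.1) We give a family of policies whose gain is exactly linear in a tunable function.
- (Section 2.2) We tune that function with two samples so that the expected gain is an integral of squares.
- (Section 2.3) We show that one sample cannot do the same.

### 2.1 PLCFS with Yielding

PLCFS keeps jobs in a stack, pushes arrivals on top, and serves the top job. A job's *parent* is the job in service when it arrives. We designate some jobs as *hosts* and call their children *guests*, in one of two ways:

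- In the *root* version, the first job of the busy period is the only host.
- In the *alternating* version, the hosts are the first job and all children of guests.

Let $p(x,y)\ge0$ satisfy $\int p(x,y)\,dy\le1$ for all $x$. A guest that arrives when its parent has age $x$ draws an age $Y$ with density $p(x,\cdot)$, taking $Y=\infty$ with the remaining probability. If the guest reaches age $Y$ unfinished, it *yields*: it trades places with its parent, which lies directly beneath it. Nothing else changes. Define
$$K(x,y)=\bar F(x)G(y)-G(x)\bar F(y),\qquad \langle p,K\rangle=\iint pK\,dx\,dy.$$

**Lemma 2.2.** *Suppose $\iint p(x,y)G(x)\bar F(y)\,dx\,dy<\infty$. Then the root version has gain $\lambda\langle p,K\rangle$, and the alternating version has gain $\lambda\langle p,K\rangle/(1-\rho^2)$.*

*Proof.* Generate each job's children by a rate-$\lambda$ Poisson process running in that job's age. This gives the same family tree with and without yielding.

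Let $R_j(a)$ be the work of job $j$ beyond age $a$, plus all work in the subtrees of its children born after age $a$. Then
$$\mathbb{E}\big[R_j(a)\mathbf 1\{S_j>a\}\big]=\frac{G(a)}{1-\rho}.$$
Under PLCFS, job $j$ has response time $R_j(0)$.

With yielding, each host's subtree is still served in one unbroken interval. Suppose guest $g$, born when its host $j$ had age $x$, yields at age $y$. Then $j$ no longer waits for $R_g(y)$, while $g$ additionally waits for $R_j(x)$. These effects add over guests, because a guest that yields later is placed above those that yielded earlier. No other response time changes.

The expected saving per host is therefore $\lambda\langle p,K\rangle/(1-\rho)$. The expected number of hosts is $1$ in the root version and $\sum_{i\ge0}\rho^{2i}$ in the alternating version. Apply (2.1). □

### 2.2 Two Samples Suffice

Consider serving a job from age $x$ to age $2x$. The unconditional completion probability and expected work are
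$$u(x)=\bar F(x)-\bar F(2x),\qquad w(x)=G(x)-G(2x).$$
Their ratio $w(x)/u(x)$ is the efficiency function $J(x,2x)$ used to define Gittins in [10]. We compare the efficiencies at two ages by cross-multiplying:
$$\begin{aligned}I(x,y)&=u(x)w(y)-w(x)u(y)\\&=K(x,y)-K(2x,y)-K(x,2y)+K(2x,2y).\end{aligned}\tag{2.2}$$

Two samples $Z_1,Z_2$ give an unbiased estimate of $I$. Set
$$\hat u(x)=\mathbf 1\{x<Z_1\le2x\},\qquad \hat w(x)=\min\{(Z_2-x)^+,x\}.$$
With $\Omega=\{(x,y):x/2\le y\le2x\}$, define
$$\psi(x,y)=\big(\hat u(x)\hat w(y)-\hat w(x)\hat u(y)\big)\mathbf 1_\Omega(x,y),$$
$$\varphi(x,y)=\frac{\psi(x,y)-\psi(x/2,y)-\psi(x,y/2)+\psi(x/2,y/2)}{9xy}.$$
The *two-sample rule* runs the alternating version with $p=\varphi^+$.

**Theorem 2.3** (Two samples beat PLCFS)**.** *For all $F$ and $\lambda$ with $\rho<1$, the two-sample rule satisfies*
$$\frac{T-\mathbb{E}[S]}{T_{\mathrm{PLCFS}}-\mathbb{E}[S]}=1-\frac{Q}{(1+\rho)\mathbb{E}[S]^2},\qquad\text{where}\quad Q=\frac1{18}\iint_\Omega\frac{I(x,y)^2}{xy}\,dx\,dy.$$
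*Moreover, $Q>0$ unless $F$ is exponential.*

*Proof.* We first check that the rule is well defined. We have $|\psi(x,y)|\le\max\{x,y\}\mathbf 1_\Omega\le2x$. For fixed $x$, the four terms in the numerator of $\varphi$ are thus bounded by $2x,x,2x,x$. Each is supported on a subinterval of $[x/4,4x]$ over which $\int dy/y=\ln4$. Hence
$$\int|\varphi(x,y)|\,dy\le\tfrac69\ln4<1.$$
On these supports, both terms of $K$ are at most $\mathbb{E}[S]\bar F(x/4)$. So Lemma 2.2 applies, and the integrals below converge absolutely.

Both $\varphi$ and $K$ are antisymmetric, so $\langle\varphi^+,K\rangle=\frac12\langle\varphi,K\rangle$. The measure $dx\,dy/(xy)$ is unchanged by doubling either variable, so (2.2) gives
$$\langle\varphi^+,K\rangle=\frac1{18}\iint\frac{\psi(x,y)I(x,y)}{xy}\,dx\,dy.$$
By independence of the samples, $\mathbb{E}[\psi]=I\mathbf 1_\Omega$. Hence $\Gamma=\lambda Q/(1-\rho^2)$. Dividing by $T_{\mathrm{PLCFS}}-\mathbb{E}[S]=\lambda\mathbb{E}[S]^2/(1-\rho)$ gives the formula.

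Now suppose $Q=0$. Let $b\le\infty$ be the right endpoint of the support of $F$, so that $w>0$ on $(0,b)$. The ratio $u/w$ is right-continuous and almost everywhere constant on each interval $(x,2x)\cap(0,b)$. These intervals overlap, so $u=\theta w$ on $(0,b)$ for one constant $\theta$. Both sides vanish on $[b,\infty)$.

Summing over $x,2x,4x,\dots$ gives $\bar F=\theta G$. Since $G'=-\bar F$ and $\bar F(0+)=1$, we get $\bar F(x)=e^{-\theta x}$. □

**Remark 2.4.** The saving is small. For $S\equiv1$, we get $Q=(\ln2-19/32)/18\approx0.0055$. The point is that its sign is never wrong. The exponential exception is unavoidable, since all policies tie there.

### 2.3 One Sample Does Not Suffice

A policy can also learn from earlier jobs in its own busy period. In light traffic this source of information disappears, which isolates the value of the samples.

**Theorem 2.5.** *Consider any safe one-sample rule, which may depend on $\lambda$. For every $F$ with a density and finite mean,*
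$$\lim_{\lambda\to0}\frac{T-\mathbb{E}[S]}{T_{\mathrm{PLCFS}}-\mathbb{E}[S]}=1.$$

*Proof.* We bound the first-order gain by a cubic form in the density, then show that safety forces this form to vanish.

Fix the sample $z$ and all internal randomness. Suppose the second job arrives at time $a$, and there is no completion or further arrival by time $t\ge a$. The first job then has some age $x=x_\lambda(z,a,t)$, and the second has age $t-x$. Given these arrivals, this history occurs exactly when the two sizes exceed the two ages.

Writing $\bar f(x)=\int_x^\infty f$, define
$$P_\lambda(f_1,f_2,f_3)=\int_0^\infty f_1(z)\int_0^\infty e^{-\lambda t}\int_0^t\mathbb{E}\big[\bar f_2(x)\bar f_3(t-x)\big]\,da\,dt\,dz,$$
where the expectation is over the internal randomness. If $F$ has density $f$, counting only these histories gives
$$T-\mathbb{E}[S]=(1-\rho)\,\mathbb{E}\int_0^\infty(N(t)-1)^+dt\ge(1-\rho)\lambda P_\lambda(f,f,f).\tag{2.3}$$

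Let $\mathcal X$ be the separable Banach space with norm $\|f\|=\int_0^\infty(1+s^2)|f(s)|\,ds$. One of $x$ and $t-x$ is at least $t/2$, which gives $|P_\lambda(f_1,f_2,f_3)|\le4\|f_1\|\|f_2\|\|f_3\|$. So every sequence $\lambda\to0$ has a subsequence along which $P_\lambda$ converges pointwise to a bounded trilinear form $P$. Let $\Phi$ be the symmetric trilinear form with
$$\Phi(f,f,f)=\Big(\int f\Big)\Big(\int sf(s)\,ds\Big)^2-P(f,f,f).$$
Safety, (2.3), and homogeneity give $\Phi(f,f,f)\ge0$ for all $f\ge0$. For $e_\mu(s)=\mu e^{-\mu s}$, we have $P_\lambda(e_\mu,e_\mu,e_\mu)=(\lambda+\mu)^{-2}$, so $\Phi(e_\mu,e_\mu,e_\mu)=0$.

Suppose $f\in\mathcal X$ is continuous and positive on $[0,\infty)$, and $\Phi(f,f,f)=0$. For bounded, compactly supported $g$, we have $f\pm\varepsilon g\ge0$ for small $\varepsilon$, so $\Phi(f,f,g)=0$. Such $g$ are dense, so $\Phi(f,f,\cdot)=0$.

We apply this observation twice. With $f=e_\mu$, it gives $\Phi(e_\mu,e_\mu,\cdot)=0$ for all $\mu$. Expanding shows that the cubic also vanishes at $e_\mu+e_\nu$. With $f=e_\mu+e_\nu$, the observation then gives $\Phi(e_\mu,e_\nu,\cdot)=0$. By uniqueness of Laplace transforms, the $e_\mu$ span a dense subspace of $\mathcal X$. Hence $\Phi=0$.

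This holds for every subsequential limit, so $P_\lambda(f,f,f)\to(\int f)(\int sf)^2$ for all $f\in\mathcal X$. For a density $f$ with finite mean, bound (2.3) below using $f\mathbf 1_{[0,b]}$, then let $b\to\infty$. This gives $\liminf_{\lambda\to0}(T-\mathbb{E}[S])/\lambda\ge\mathbb{E}[S]^2$. Safety gives the matching upper bound. □

## 3. RESULTS FOR MANY SAMPLES

We now assume $\lambda$ is known and choose time units so that $\lambda=1$. Let $C_{\mathrm{opt}}=\inf_\pi C_\pi$, which Gittins attains [3, 13]. Call $F$ *light-tailed* if $\mathbb{E}[e^{\theta S}]<\infty$ for some $\theta>0$. Constants in $O(\cdot)$ may depend on $F$, and $\tilde O(\cdot)$ also hides powers of $\log n$.

The construction has an integer parameter $k\ge2$ and a step size $h$, where $1/h$ is a positive integer. Set
$$M=k/h,\qquad L=k+k^3,\qquad \eta=\tfrac12k^{-kM}.$$
Number the jobs of a busy period in arrival order. Let $\tau=\tau_k$ be the earliest of time $k$, the arrival of job $k+1$, and the end of the busy period. This time does not depend on the policy. Write
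$$c_k(\pi)=\mathbb{E}\int_0^\tau N(t)\,dt.$$

We make a candidate policy $\pi$ safe in three steps, then choose the candidate in Section 3.4:

- (Section 3.1) We imitate $\pi$ by reordering a PLCFS stack at most $M$ times.
- (Section 3.2) We build a policy whose gain is a fixed negative multiple of the imitation's.
- (Section 3.3) We cancel the effect of the unseen tail, then choose a direction with an exact test.

### 3.1 Tracking a Policy with a Stack

The *tracker* $\pi'$ of $\pi$ keeps a stack as PLCFS does, but reorders it at times $h,2h,\dots$ before $\tau$. Let $a_j(t)$ and $b_j(t)$ be the ages of job $j$ under $\pi$ and $\pi'$, run on the same input with the same randomness. Define
$$v(t)=\max\{s\le t:a_j(s)\le b_j(t)\text{ for all }j\}.$$
The tracker can find $v(t)$ and the ages $a_j(v(t))$ by simulating $\pi$ with its own unfinished jobs treated as infinitely long. This simulation is accurate until after one of those jobs passes age $b_j(t)$.

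At each reordering time $t$, the tracker moves to the top a present job $j$ with $a_j(v(t))=b_j(t)$. Such a job exists. If $v(t)<t$, take a job whose age under $\pi$ passes $b_j(t)$ just after $v(t)$. If $v(t)=t$, both age vectors sum to $t$, so they are equal.

At time $\tau$, the tracker restores arrival order, with the latest arrival on top. It then follows PLCFS.

**Lemma 3.1.** *For every $\pi$, we have $c_k(\pi')\le c_k(\pi)+3k^2h$.*

*Proof.* Divide $[0,\tau)$ into slots at the multiples of $h$. Call a slot *irregular* if it contains an arrival or a completion under $\pi'$. There are at most $2k$ irregular slots. In any other slot, only the selected job is served.

Fix $t\le\tau$. If job $j$ was selected at time $s\le t$, then $b_j(s)=a_j(v(s))\le a_j(v(t))$. Apply this to the last regular slot in which $j$ was selected, if there is one. It follows that $b_j(t)-a_j(v(t))$ is at most $h$ plus the service $j$ received in irregular slots. Summing over jobs gives $t-v(t)\le3kh$.

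Each of at most $k$ jobs therefore spends at most $3kh$ more time in the system before $\tau$ under $\pi'$ than under $\pi$. □

**Lemma 3.2.** *Consider a sequence of triples $(k,h,\pi)$ with $k\to\infty$ and $k^2h\to0$.*

*(a) If $\limsup c_k(\pi)\le C_{\mathrm{opt}}$, then $C_{\pi'}\to C_{\mathrm{opt}}$.*

*(b) If $F$ is light-tailed, then $C_{\pi'}\le c_k(\pi)+3k^2h+O(e^{-\theta k})$ for some $\theta>0$, uniformly in $\pi$.*

*Proof.* Let $\mathcal E_k$ be the event that the busy period outlasts $\tau_k$, so $\mathbb{P}[\mathcal E_k]\to0$. The cost after $\tau_k$ is at most $\mathbf 1_{\mathcal E_k}$ times the product of the busy period's length and its number of jobs. For light-tailed $F$, both factors have exponential tails. With Lemma 3.1, this proves (b).

For (a), let $c_k^*=\inf_\pi c_k(\pi)$, which increases to a limit $c^*\le C_{\mathrm{opt}}$. We show that
$$\limsup c_k(\pi)\le c^*\quad\Longrightarrow\quad\limsup C_{\pi'}\le c^*.$$
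Applied to near-minimizers of $c_k$, this gives $c^*=C_{\mathrm{opt}}$, and (a) follows. By Lemma 3.1, it suffices to show that the expected cost after $\tau_k$ vanishes.

Jobs arriving at or after $\tau_k$ have the same response times as under PLCFS, and they exist only on $\mathcal E_k$. Their expected cost vanishes by dominated convergence.

An earlier job $i$ present at $\tau_k$ stays for a busy period started by the remaining work of the present jobs $j\ge i$. Let $N_j$ be the number of jobs that $j$ found on arrival. The expected remaining cost of the earlier jobs is then at most
$$\frac1{1-\rho}\,\mathbb{E}\Big[\mathbf 1_{\mathcal E_k}\sum_{j\text{ arriving in }[0,\tau_k]}(1+N_j)S_j\Big].$$

Fix $\ell$. Arrivals in $[0,\tau_\ell]$ contribute at most $(\ell+1)\mathbb{E}[\mathbf 1_{\mathcal E_k}(S_1+\dots+S_{\ell+1})]\to0$ to the expectation. Arrivals in $(\tau_\ell,\tau_k]$ have $N_j\ge1$. Since arrivals are Poisson, they contribute at most
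$$2\rho\,\mathbb{E}\int_{\tau_\ell}^{\tau_k}N(t)\,dt\le2\big(c_k(\pi')-c_\ell^*\big).$$
The upper limit of this is at most $2(c^*-c_\ell^*)$. Let $\ell\to\infty$. □

### 3.2 Reversing a Tracker

**Lemma 3.3.** *For every $\pi$, there is a policy $\bar\pi$, not depending on $F$, such that $\Gamma_{\bar\pi}=-2\eta\,\Gamma_{\pi'}$ for every $F$.*

*Proof.* Let *Shuffle* be the stack policy that permutes the stack uniformly at random at times $h,2h,\dots$ before $\tau$, and once more at $\tau$. If job $k+1$ arrives at $\tau$, it is pushed after this last permutation. We first show that Shuffle has zero gain.

Let the *state* consist of the number of arrivals so far and the list of ages in stack order. Given the history, the sizes of the present jobs are independent, with laws determined by their ages. So the state is Markov between permutations.

We claim that under PLCFS, the law of the state at any fixed time $t$ is invariant under permuting the list. An input with $m$ arrivals in $[0,t]$ is a sequence of $m$ pairs, each giving a job's size and the gap until the next arrival or time $t$. The law of this sequence is invariant under permuting the pairs.

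On the event that the busy period is in progress, cut the sequence just before each job present at time $t$. Each resulting block, run alone under PLCFS, ends with exactly its first job present. Conversely, any concatenation of such blocks produces a stack consisting of their first jobs, each with an age determined by its own block. Once the numbers of jobs in the blocks are fixed, permuting blocks is a fixed permutation of the pairs. It therefore preserves the law, which proves the claim.

By induction, the permutations at the deterministic times do not change the law of the state at any time. The arrival of job $k+1$ is Poisson, so it too sees a permutation-invariant state. The last permutation therefore changes no law either. Thus $\mathbb{E}[N(t)]$ is the same as under PLCFS for all $t$, and Shuffle has zero gain.

Shuffle makes at most $M$ permutations, each of at most $k$ jobs. Implement them with independent uniform variables $\xi_1,\dots,\xi_M\in\{1,\dots,k!\}$, drawn when the busy period starts. Assign equally many values to each possible order. As long as all earlier variables equal $1$, assign the value $1$ to the order that $\pi'$ would choose.

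With probability $\sigma=(k!)^{-M}$, all the variables equal $1$, and Shuffle acts as $\pi'$. Conditioning on the complementary event therefore gives a policy with gain $-\frac{\sigma}{1-\sigma}\Gamma_{\pi'}$. Since $\sigma\ge2\eta$, mixing this policy with PLCFS gives $\bar\pi$. □

### 3.3 Hedging a Policy

We would like to test the sign of $\Gamma_{\pi'}$, but it depends on the unseen tail of $F$. The next lemma shows that the tail enters through one number. An *estimator* here is a function of samples and independent randomness that does not depend on $F$.

**Lemma 3.4.** *For every $\pi$, there are $k$-sample estimators $\hat A\in[-k^2L,k^2L]$ and $\hat B\in[0,k^2]$ whose means $A$ and $B$ satisfy*
$$\Gamma_{\pi'}=A+G(L)B,\qquad B\le C_{\pi'}.$$

*Proof.* Consider job $i$ under $\pi'$. Let $X_i$ be the service given to earlier jobs during its stay. Let $W_i$ be the work that arrives during its stay, and let $Y_i$ be the part of that work still unserved when it leaves. Its response time is $S_i+X_i+W_i-Y_i$.

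Sum over the busy period, writing $X=\sum_iX_i$ and $Y=\sum_iY_i$. We have $\mathbb{E}\sum_iS_i=T_{\mathrm{PLCFS}}$ and $\mathbb{E}\sum_iW_i=\rho C_{\pi'}$. Also $C_{\pi'}<\infty$, since at most $k$ jobs are treated differently from PLCFS. By (2.1),
$$\Gamma_{\pi'}=\mathbb{E}[Y-X].$$

After $\tau$, only the latest present job is served, so neither $X$ nor $Y$ grows. In particular, $X\le k^2$. Let $D_j$ be the number of earlier jobs that leave while job $j$ is present. Then
$$Y=Y^L+\sum_{j\le k}D_j(S_j-L)^+,$$
where $Y^L\in[0,k^2L]$ is $Y$ computed with sizes capped at $L$.

Let $D_j^L$ be the value of $D_j$ when $S_j$ is replaced by $L$. It is independent of $S_j$. Since $\tau\le k<L$, it equals $D_j$ whenever $S_j>L$. So we may take $\hat A=Y^L-X$ and $\hat B=\sum_{j\le k}D_j^L$, computed by simulation with $k$ sampled sizes.

Finally, $D_j^L\le N_j$, the number of jobs that $j$ finds on arrival, and $\mathbb{E}\sum_jN_j=C_{\pi'}$. □

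**Canceling the tail.** We offset the term $G(L)B$ by yielding. For $U\in[0,1]$, let
$$p_U(x,y)=\frac Uh\,\mathbf 1\{k<x<L,\ 0<y<h\}.$$
By Lemma 2.2, the root version with $p_U$ has gain $Uk^3\kappa$, where $\kappa$ is the average of $K$ over this rectangle.

Let $\beta$ be the average of $\mathbb{P}[y<S\le x]$ over the rectangle, and let $\kappa_L$ be $\kappa$ computed with sizes capped at $L$. Capping subtracts $G(L)$ from $G$ on $[0,L]$, so $\kappa=\kappa_L-\beta G(L)$. The tail therefore drops out of
$$\Delta:=\beta\,\Gamma_{\pi'}+B\kappa=\beta A+B\kappa_L.\tag{3.1}$$

Using a uniform point of the rectangle, one sample gives a coin with heads probability $\beta$. Likewise, two samples give an unbiased estimator of $\kappa_L$ in $[-L,L]$, one sample for each factor in the terms of $K$. Hence $k+2$ samples give an unbiased estimator $\hat\Delta$ of $\Delta$ with $|\hat\Delta|\le2k^2L$.

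**The forward and reverse policies.** Compute $\hat B$. With fresh samples, flip $\beta$-coins until the first heads or until $k$ flips have been made. Let $V$ be the number of flips, and let $H$ indicate that heads appeared, so that $\mathbb{E}[H]=\beta\,\mathbb{E}[V]$. Set $U=V\hat B/k^3\in[0,1]$.

The *forward policy* runs $\pi'$ if $H=1$ and PLCFS otherwise, adding root yielding with $p_U$. Yielding involves only children born after the first job's age exceeds $k$. By then $\tau$ has passed and PLCFS order is in force, so the proof of Lemma 2.2 applies unchanged and the two gains add. The gain is $H\Gamma_{\pi'}+V\hat B\kappa$, which by (3.1) has mean $\mathbb{E}[V]\Delta$.

The *reverse policy* chooses between two options with equal probability:

- Run $\bar\pi$ if $H=1$, and PLCFS otherwise.
- Run root yielding with the transposed function $2\eta\,p_U(y,x)$. This is allowed because $2\eta k^3/h=k^2Mk^{-kM}\le1$.

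By Lemma 3.3 and the antisymmetry of $K$, its expected gain is $-\eta\,\mathbb{E}[V]\Delta$.

**The test.** Given $n$ samples, set
$$k=\lceil\log^2n\rceil,\qquad \frac1h=\Big\lceil\frac n{k^{16}}\Big\rceil,\qquad m=\Big\lfloor\frac{n-2k}{k+2}\Big\rfloor.$$
If $k<2$ or $m<1$, use PLCFS. Otherwise, reserve $2k$ samples for $(\hat B,V,H)$, and use the rest to compute $m$ independent copies of $\hat\Delta$. For each copy, flip a coin with heads probability $\frac12+\hat\Delta/(4k^2L)$.

*Accept* if the number of heads exceeds a threshold, randomizing at the threshold so that fair coins are accepted with probability exactly $\alpha=\eta/(1+\eta)$. The rule $\mathrm{Hedge}_n(\pi)$ runs the forward policy if the test accepts, and the reverse policy otherwise.

**Theorem 3.5** (Any policy can be made safe)**.** *For every $n$ and $\pi$, the rule $\mathrm{Hedge}_n(\pi)$ is safe. Moreover, for fixed $F$ and $\gamma>0$, its mean response time $T$ satisfies the following as $n\to\infty$.*

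*(a) Uniformly over $\pi$ with $\Gamma_{\pi'}\ge\gamma$, we have $T\le T_{\pi'}+O(2^{-k}+G(k))$.*

*(b) If $F$ is light-tailed, then uniformly over $\pi$ with $\Gamma_\pi\ge\gamma$, we have $T\le T_\pi+\tilde O(1/n)$.*

*Proof.* Let $q$ be the acceptance probability. The test is independent of $(\hat B,V,H)$, so
$$\Gamma=\mathbb{E}[V]\,\Delta\,\big(q-\eta(1-q)\big)=(1+\eta)\,\mathbb{E}[V]\,\Delta\,(q-\alpha).\tag{3.2}$$
The test's coins are i.i.d. with heads probability $\frac12+\Delta/(4k^2L)$. Hence $q\ge\alpha$ when $\Delta\ge0$, and $q\le\alpha$ when $\Delta\le0$. In both cases $\Gamma\ge0$.

For (a), note that $\beta\ge\mathbb{P}[h<S\le k]\ge1/2$ for large $n$. Then $\mathbb{E}[V]\le2$ and $\mathbb{E}[H]\ge1-2^{-k}$. We also have $\kappa\ge-G(k)$ and $B\le C_{\pi'}\le C_{\mathrm{PLCFS}}$. Therefore
$$\mathbb{E}[V]\Delta=\mathbb{E}[H]\Gamma_{\pi'}+\mathbb{E}[V]B\kappa\ge\Gamma_{\pi'}-O(2^{-k}+G(k)).\tag{3.3}$$
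In particular, $\Delta\ge\gamma/4$ for large $n$.

Let $d=\sqrt{\log(1/\alpha)/(2m)}$. By Hoeffding's inequality for fair coins, the test accepts whenever the fraction of heads is at least $\frac12+d$. By the same inequality, $q\ge1-\alpha$ whenever $\Delta\ge8k^2Ld$.

Now $\log(1/\alpha)=O(k^3/h)=O(n/k^{13})$ and $m=\Theta(n/k)$, so $8k^2Ld=O(1/k)$. Thus $q\ge1-\alpha$ for large $n$, and (3.2) gives $\Gamma\ge(1-\eta)\mathbb{E}[V]\Delta$. Since $\eta\le2^{-k}$, (3.3) proves (a).

For (b), Lemma 3.2(b) gives $T_{\pi'}\le T_\pi+\tilde O(1/n)$. Apply (a) with $\gamma/2$, noting that $2^{-k}+G(k)=O(1/n)$. □

### 3.4 Performance Bound for Hedged Empirical Gittins

Theorem 3.5 applies to any candidate built from separate samples, including those of [2, 10, 11]. We use a variant of empirical Gittins whose convergence we can prove with no assumption beyond $\rho<1$.

Let $\bar F_n$ be the empirical tail from $n$ samples, and let $\delta=\sqrt{(\log n)/n}$. Let $\hat F$ have tail $\min\{1,\bar F_n(x)+\delta\}$ for $x<k$, and tail $0$ for $x\ge k$. Let $\pi_n$ be the Gittins policy for $\hat F$, with first-come-first-served tie-breaking. Its behavior at ages $k$ and above does not affect its tracker.

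**Lemma 3.6.** *For every $F$, there are numbers $\varepsilon_n\to0$ such that, for large $n$,*
$$\mathbb{P}\big[c_k(\pi_n)\le C_{\mathrm{opt}}+\varepsilon_n\big]\ge1-2/n^2.$$
*If $F$ is light-tailed, we may take $\varepsilon_n=\tilde O(n^{-1/2})$.*

*Proof.* Let $F^-$ be the law of $\min\{S,k\}$. Let $F^+$ have tail $\min\{1,\bar F(x)+2\delta\}$ for $x<k$, and tail $\bar F(x)$ for $x\ge k$. It is obtained from $F$ by moving mass at most $2\delta$ up to $k$, so its load is at most $\rho+2\delta k<1$ for large $n$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [8], $\sup_x|\bar F_n(x)-\bar F(x)|\le\delta$ with probability at least $1-2/n^2$. On this event, $F^-\le\hat F\le F^+$ in stochastic order. Showing the size distribution as an argument, we claim that
$$c_k(\pi_n)\le C_{\pi_n}(F^-)\le C_{\pi_n}(\hat F)=C_{\mathrm{opt}}(\hat F)\le C_{\mathrm{opt}}(F^+).\tag{3.4}$$
The first inequality holds because capping sizes at $k$ changes nothing before $\tau$. The equality is the optimality of Gittins.

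For the second inequality, we use [14, Theorem 5.5]. Under a SOAP policy with $\lambda=1$, a job of size $x$ has mean response time
$$\frac{\sum_{i\ge0}\mathbb{E}[(S_i^{\mathrm{old}})^2]}{2(1-\mathbb{E}[S_0^{\mathrm{old}}])(1-\mathbb{E}[S_0^{\mathrm{new}}])}+\int_0^x\frac{da}{1-\mathbb{E}[S_a^{\mathrm{new}}]}.$$
Each variable here is the service that a job of size $S$ receives while its age lies in an interval determined by the policy, $x$, and the subscript. Each is thus a nondecreasing function of $S$. A job's response time is also nondecreasing in its own size. So for a fixed SOAP policy, both $T$ and $C=T/(1-\rho)$ are monotone in stochastic order.

For the last inequality, couple the sizes so that $\hat S\le S^+$. Any policy for $F^+$ can be run on virtual copies of the jobs, drawing each virtual size from its conditional law when the real job finishes. Serve each unfinished real job whenever its copy is served, and give spare capacity to any real job. No real job finishes later than its copy. This proves (3.4).

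Finally, let $g$ be the Gittins policy for $F$, and apply Lemma 3.4 to its tracker $g'$ under both $F$ and $F^+$. The two distributions have the same $G(L)$, and their $k$-fold products are within $2k\delta$ in total variation. Hence
$$C_{\mathrm{opt}}(F^+)\le C_{g'}(F^+)\le C_{g'}(F)+O(\delta k^6).$$
By Lemma 3.2, $C_{g'}(F)-C_{\mathrm{opt}}(F)$ tends to zero, and it is $\tilde O(1/n)$ for light-tailed $F$. □

Given $n\ge2$ samples, *hedged empirical Gittins* runs the two-sample rule with probability $1/n$. Otherwise, it builds the candidate $\pi_{\lfloor n/2\rfloor}$ from half of the samples and hedges it with the other half.

**Theorem 3.7** (Performance guarantee for hedged empirical Gittins)**.** *Let $T_n$ be the mean response time of hedged empirical Gittins, averaged over its $n$ samples. For all $F$ and $\lambda$ with $\rho<1$:*

*(a) For every $n\ge2$, we have $T_n\le\mathbb{E}[S]/(1-\rho)$, with strict inequality unless $F$ is exponential.*

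*(b) As $n\to\infty$, we have $T_n\to T_{\mathrm{Gittins}}$.*

*(c) If $F$ is light-tailed, then $T_n\le T_{\mathrm{Gittins}}+\tilde O(n^{-1/2})$.*

*Proof.* Part (a) follows from Theorem 2.3 and from Theorem 3.5 applied conditionally on the candidate.

If $T_{\mathrm{Gittins}}=T_{\mathrm{PLCFS}}$, then (a) implies (b) and (c). Otherwise, let $\gamma$ be half the gap between them.

On the event of Lemma 3.6, the candidate $\pi$ satisfies $c_k(\pi)\le C_{\mathrm{opt}}+\varepsilon_{\lfloor n/2\rfloor}$. Lemma 3.2 applies to every sequence of such candidates, so $T_{\pi'}\to T_{\mathrm{Gittins}}$ uniformly over them. The error is $\tilde O(n^{-1/2})$ for light-tailed $F$. In particular, $\Gamma_{\pi'}\ge\gamma$ for large $n$, and Theorem 3.5(a) transfers both conclusions to the hedged rule.

The failure event and the two-sample branch have total probability $O(1/n)$. On both, the conditional mean response time is at most $T_{\mathrm{PLCFS}}$ by safety. □

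## 4. OPEN QUESTION: UNKNOWN ARRIVAL RATE

Neither Gittins nor the two-sample rule uses the arrival rate, but hedging does. The estimators of Lemma 3.4 simulate arrivals, and (3.2) needs the acceptance probability to cross $\alpha$ exactly where the gain changes sign. An approximate value of $\lambda$ would move that crossing. Can a rule that sees only job size samples be safe at every load and also converge to Gittins?
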